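\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}

\title{The smallest window for local screening of change-points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local methods screen a long sequence for change-points by examining a window of radius $h$ around each position. To retain all of $J$ change-points with fixed jump size, existing theory takes $h$ of order at least $\log J$. We determine the smallest possible radius over all measurable local diagnostics. Suppose that the errors are i.i.d.\ with a known smooth density, the mean levels are unknown and the change-points are well separated. Then the critical radius for retaining every change-point, while discarding most of any change-free stretch, is asymptotic to
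\[
\{(\log J)^2\log\log J/(I\Gamma^2)\}^{1/3}.
\]
Here $I$ is the Fisher information and $\Gamma$ is an integral of Kullback--Leibler divergences across the jump. For Gaussian errors, we find the sharp trade-off between the radius, the false flag rate and $J$, and show that a moving analysis of variance attains it in linear time. This gives the exact sure coverage boundary of screening and ranking algorithms for separated change-points. When $J$ is a power of the number of disjoint windows, no linear diagnostic with a fixed kernel of bounded variation reaches that boundary.
\end{abstract}

\section{Introduction}\label{sec1}

Finding the changes in the mean of a long sequence is a classical problem, and genomic data have renewed the interest in fast solutions. We consider the model
\begin{equation}\label{model}
Y_i=\mu_i+\eps_i,\qquad 1\le i\le n,
\end{equation}
with i.i.d.\ errors and a piecewise constant mean $\mu$ whose levels are unknown. The change-points $\tau_1<\tau_2<\cdots$ are the positions with $\mu_\tau\ne\mu_{\tau+1}$. There are at most $J$ of them, every jump has absolute size at least $\delta$, and every constant segment has length at least $L$. We ask how short a stretch of data a procedure can look at, when it decides whether to keep a position, without losing any change-point.

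\subsection{Background}
The screening and ranking algorithm (SaRa) of \citet{NZ} was designed to detect DNA copy number variation. It evaluates at each position $x$ a diagnostic $D(x)$ that depends only on the $2h$ nearest observations, and it keeps the local maximizers of $|D|$ above a threshold. In its multi-bandwidth form, a low threshold produces a pool of candidates for a later selection step. The premise is that a small neighborhood holds enough information to find a change. For standard Gaussian errors, the difference of two local averages and $h=L/2$, Niu and Zhang prove the \emph{sure coverage} property under the condition $\delta^2L>32\log n$: the number of change-points is found exactly, and each is located within distance $h$.

Two questions about this premise are left open there. How small can the neighborhood be? And which function of the neighborhood should be used? Both call for lower bounds that apply to every local diagnostic.

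\subsection{Current results on local methods}
The theory of the SaRa was continued by \citet{HNZ}. The closely related moving sum procedures are analyzed by \citet{EK}, and serve as candidate generators in \citet{CK}. Derivative filters are studied by \citet{GHK} and \citet{CHS}. In edge detection, \citet{Canny} optimized over linear filters of given support. These works treat particular diagnostics or linear classes of them. In the guarantees known to us for retaining all change-points, each one is detected by a window that contains it. With a fixed jump size this requires $h$ of order at least $\log J$.

Lower bounds have been developed for procedures with unrestricted access to the data; see \citet{CW}, \citet{VFLR} and, for recent work under false discovery rate control, \citet{DW}. The notion of sure screening is due to \citet{FL}, and \citet{KJF} obtain a phase diagram for change-point selection by a screen-and-clean method. None of these lower bounds involves a window. As far as we know, the limits of local screening have not been determined before.

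\subsection{An approach via locally flat signals}
Suppose that the noise conceals a jump from the window centered at it. The noise must then raise the data on one side and lower them on the other. This creates new changes at the ends of the window, which other windows can see. To escape every window, the noise has to bend the step into a signal that is almost flat in each window but still climbs the full height $\delta$. Such a signal can be much longer than a window, and it is correspondingly unlikely. We show that the cheapest such signal determines exactly what local screening can do.

Our results are as follows. All but the last concern change-points that are separated in the sense of Section~\ref{sec2.2}.
\begin{enumerate}
\item For a fixed jump size and a known smooth error density, the smallest radius that permits nontrivial sure screening is of order $(\log J)^{2/3}(\log\log J)^{1/3}$. We find its exact constant (Theorem~\ref{th1}). The result includes Gaussian, logistic and Cauchy errors.
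\item For Gaussian errors, we find the critical radius at every vanishing false flag rate too low for chance flags to cover the change-points (Theorem~\ref{th2} and Proposition~\ref{prop}).
\item For Gaussian errors, we obtain the sure coverage boundary of the whole screening and ranking framework (Theorem~\ref{th3}). With the largest number of change-points it is $\delta^2h=15.33\ldots\times\log(n/h)$, against $16\log(n/h)$ for the difference of averages.
\item For Gaussian errors, one diagnostic, a moving analysis of variance, matches the miss exponent of any local rule at every mean vector, up to explicit errors and a small increase in radius and false flag rate (Theorem~\ref{th4}).
\end{enumerate}

The tools are classical. Rejecting everything that is far from the null hypothesis is the principle of \citet{Hoeffding} for a single test, and changing the measure to an intermediate law is the standard converse. Here one law must deceive many overlapping tests, each with a different null level, and we combine them by the local lemma of \citet{EL}. Locally flat signals resemble the pseudo-codewords of coding theory \citep{FWK}, which satisfy each local check without being globally valid.

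Section~\ref{sec2} defines local rules and presents the two that we use. Section~\ref{sec3} states the theorems, Section~\ref{sec4} evaluates the Gaussian boundary, and Section~\ref{sec5} discusses the scope of the results. All proofs are in the Appendix.

\section{Local screening rules}\label{sec2}

\subsection{Model (\ref{model}) revisited}
The errors have a known density $f$. Throughout we assume that
\begin{equation}\label{F}
f=e^{-\psi},\quad \psi\in C^3(\mathbb R),\quad \psi''\text{ and }\psi'''\text{ are bounded}.
\end{equation}
This holds for the Gaussian, logistic and Student densities. No moments are needed, and ``mean'' should be read as ``location'' when there are none. ``Gaussian'' always means $N(0,1)$; for variance $\sigma^2$, replace $\delta$ by $\delta/\sigma$. Put
\[
I=\bE\psi'(\eps_1)^2,\qquad K(u)=\bE\{\psi(\eps_1+u)-\psi(\eps_1)\},\qquad
\Gamma=\min_{0\le u\le\delta}\int_{u-\delta}^{u}K(t)\,dt .
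\]
Thus $I$ is the Fisher information, and $K(u)$ is the Kullback--Leibler divergence of $f(\cdot-u)$ from $f$, which is positive for $u\neq0$. For Gaussian errors, $I=1$ and $\Gamma=\delta^3/24$. We write $\bP_\mu$ for the law of the data and $\bP_c$ for the law of an infinite sequence with constant mean $c$.

\subsection{Local diagnostic functions}\label{sec2.2}
\begin{definition}
A \emph{local rule of radius $h$} is a family of Borel sets $F_x\subset\mathbb R^{2h}$ that is periodic in $x$, with period at most $h$. It \emph{flags} the site $x$ if $(Y_{x-h+1},\ldots,Y_{x+h})\in F_x$. Its \emph{size}, and its \emph{retention} at tolerance $H$, are respectively
\[
\sup_{c,x}\bP_c\{\text{some site in }(x,x+h]\text{ is flagged}\},\qquad
\sup_{c,x}\bP_c\{\text{some site in }[x-H,x+H]\text{ is flagged}\}.
\]
\end{definition}

Every thresholded diagnostic, linear or not, gives a rule of period one. Longer periods allow a diagnostic to be evaluated on a grid. A rule may depend on $n$, $J$, $\delta$ and $f$, and it may combine any number of bandwidths up to $h$. Screening keeps the positions within distance $H$ of a flag, so the retention bounds the expected fraction of a change-free stretch that survives.

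We call the change-points \emph{separated} if $L\ge H+h$. Consider the event that each change-point has a flagged site within distance $H$, and let $J\to\infty$. A sequence of rules \emph{screens surely} if the probability of this event tends to one, uniformly over means with at most $J$ separated change-points and jumps of size at least $\delta$. It \emph{fails} if the probability tends to zero, uniformly over means with exactly $J$ separated change-points and jumps $\pm\delta$. These notions do not otherwise involve $n$.

\subsection{Two screening algorithms}\label{sec2.3}
For Gaussian errors, divide the window into $2m$ blocks of length $w$. Let $\bar Y_{x,j}$ be the average over $(x+jw,x+(j+1)w]$, and let $\bar Y_x$ be the average over $(x-mw,x+mw]$. The \emph{moving analysis of variance} is
\begin{equation}\label{Q}
Q(x)=\Bigl\{w\sum_{j=-m}^{m-1}(\bar Y_{x,j}-\bar Y_x)^2\Bigr\}^{1/2}.
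\end{equation}
For $m=1$ it is the absolute standardized equal-weight diagnostic of the SaRa. We will let $m$ grow slowly. The block averages come from partial sums, and passing from $x$ to $x+w$ exchanges one block. Hence all values of $Q$ are computed in $O(n)$ operations, whatever $m$ is.

For a general density, we track a local estimate of the level. Fix a small $\eta>0$, and put $w=\lfloor\eta h\rfloor$ and $h_0=h-w$. Let $k(t)=\frac34(1-t^2)_+$ and $k_i=\int_{(i-1)/h_0}^{i/h_0}k$. Let $T_0(x)$ be the sample median on $(x-h_0,x+h_0]$ minus the median of $f$, and define the one-step estimator
\[
T(x)=T_0(x)+I^{-1}\sum_ik_i\,\psi'\{Y_{x+i}-T_0(x)\}.
\]
Given a slope $s>0$, flag each multiple $x$ of $w$ unless both
\begin{gather}
|T(x+w)-T(x)|\le sw,\label{slope}\\
\sum_{x<i\le x+w}\bigl[\psi\{Y_i-T(x)+u\}-\psi\{Y_i-T(x)\}\bigr]\ge(1-\eta)wK(u)\quad\text{for all }\eta\le|u|\le\delta.\label{fit}
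\end{gather}
The first condition limits the drift of the level. The second checks that the residuals resemble a sample from $f$. This is a local rule of radius $h$.

\section{Sure screening and sure coverage}\label{sec3}

Write $B=\log J$, and fix $\gamma\in(0,1)$ throughout. Define
\begin{equation}\label{hstar}
h_*=\Bigl(\frac{B^2\log B}{I\,\Gamma^2}\Bigr)^{1/3}.
\end{equation}

\begin{theorem}\label{th1}
Fix $\delta>0$ and a density satisfying (\ref{F}), and let $J\to\infty$.

(a) For suitable $\eta$ and $s$, and a tolerance $H=O(\log J)$, the rule (\ref{slope})--(\ref{fit}) with radius $\lceil(1+\gamma)h_*\rceil$ screens surely, and its retention tends to zero.

(b) Every local rule of radius at most $(1-\gamma)h_*$ fails, at any tolerance for which its retention is at most $1/2$.
\end{theorem}

\begin{remark}
For Gaussian errors, $h_*=\{576(\log J)^2\log\log J\}^{1/3}/\delta^2$.
\end{remark}

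\begin{remark}
The first case in the proof of (b) shows that, for a small constant $\kappa$, every rule with retention at most $1/2$ and $H+h\le\kappa\log J$ fails. So the tolerance in (a) has the best possible order. It also follows that, for the least favorable means, the rule in (a) leaves some change-points unflagged by every window that contains them. They are retained because the noise that hides them raises a flag nearby.
\end{remark}

For Gaussian errors we can describe the whole trade-off. For a function $g$ on the real line, let
\[
V_x(g)=\min_{c}\int_{x-1}^{x+1}\{g(t)-c\}^2dt,\qquad
\mathcal E(v)=\inf\Bigl\{\|g-\sgn\|^2:\ \sup_xV_x(g)\le v\Bigr\},
\]
where $\|\cdot\|$ is the $L^2$ norm. Thus $\mathcal E(v)$ is the energy needed to make a step locally flat. For $A,B>0$, set
\[
\Psi(A,B)=\sup\{S>0:\ \mathcal E(8A/S)\le 8B/S\}.
\]
Since $\mathcal E$ is nonincreasing, the inequality holds for every $S<\Psi$. The function $\Psi$ is nondecreasing in each argument and homogeneous of degree one, and hence continuous.

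\begin{theorem}\label{th2}
Let the errors be Gaussian, and let $A=\log(1/\alpha)\to\infty$ and $B\to\infty$. The jump size $\delta$ may vary.

(a) Suppose that $h\to\infty$ and $\delta^2h\ge(1+\gamma)\Psi(A,B)$. Suppose also that either $(H/h)(1+B/A)^{-1/3}\to\infty$, or $B\le5A$ and $H\ge h$. Take $m\to\infty$ with $m=o(\min(A,h))$, and $w=\lfloor h/m\rfloor$. Then the rule $Q(x)>\sqrt{2A}+12\sqrt m$ has size at most $\alpha$ and screens surely.

(b) If $\delta^2h\le(1-\gamma)\Psi(A,B)$ and $\alpha H/h=o(B)$, then every local rule of radius $h$ and size at most $\alpha$ fails.
\end{theorem}

The condition on $H$ in (b) prevents false flags from covering the change-points by chance. The rule in (a) uses neither $\delta$ nor $J$.

\begin{proposition}\label{prop}
(a) For all $A,B>0$,
\begin{equation}\label{sandwich}
12A^{1/3}B^{2/3}\le\Psi(A,B)\le12A^{1/3}(A^{1/3}+B^{1/3})^2 .
\end{equation}

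(b) For $0<b\le3/2$, put
\[
v_b=e^{-b}+(1-b)e^{-2b},\qquad e_b=b-1+2be^{-b}+(1-b)e^{-2b}.
\]
Then $\mathcal E(v_b)=e_b$, and $\Psi(A,B)=8A/v_b$ whenever $B/A=e_b/v_b$. Every ratio $B/A\le5$ arises in this way.
\end{proposition}

We now turn to sure coverage. A \emph{screening and ranking estimator} of radius $h$ returns a subset of the sites flagged by a local rule of radius $h$, and this subset is nonempty whenever some site is flagged. Thresholded local maximizers of any diagnostic are an example. The estimator \emph{covers} if it returns the correct number of change-points and $|\hat\tau_j-\tau_j|<h$ for all $j$. Let $\Theta$ be the class of means on $\{1,\ldots,n\}$ with at most $J$ change-points, possibly none, with jumps of size at least $\delta$ and with segments of length at least $L$. We assume $(J+1)L\le n$.

A \emph{linear diagnostic with fixed kernel} has the form $|\sum_i\omega_iY_{x+i}|$, where $\omega_i=\sqrt h\int_{(i-1)/h}^{i/h}\omega$. The kernel $\omega$ is supported on $[-1,1]$, has bounded variation, and satisfies $\int\omega=0$ and $\int\omega^2=1$.

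\begin{theorem}\label{th3}
Let the errors be Gaussian. Suppose that $h\to\infty$, $N=n/h\to\infty$ and $\log J/\log N\to\beta\in(0,1]$.

(a) Let $L\ge4h$ and $\delta^2h\ge(1+\gamma)\Psi(1,\beta)\log N$. Use the rule of Theorem~\ref{th2}(a) with $\alpha=1/(N\log N)$, and return the flagged sites $x$ that maximize $Q$ on $(x-2h,x+2h)$, breaking ties to the left. This estimator covers with probability tending to one, uniformly over $\Theta$.

(b) Let $L\ge2h$ and $\delta^2h\le(1-\gamma)\Psi(1,\beta)\log N$. For every screening and ranking estimator of radius $h$, the infimum over $\Theta$ of the probability of covering tends to zero.

(c) For estimators that threshold a linear diagnostic with a given fixed kernel, (b) holds with a constant strictly larger than $\Psi(1,\beta)$. For the equal-weight diagnostic, both (a) and (b) hold with the constant $4(1+\sqrt\beta)^2$.
\end{theorem}

\begin{remark}
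Take $h=L/2$, $L\to\infty$, $L=n^{o(1)}$ and $J=\lfloor n/L\rfloor-1$. Part (c) shows that the constant $32$ of \citet{NZ} is sharp for their diagnostic at this bandwidth. Part (b) shows that no other diagnostic of this radius can bring it below $2\Psi(1,1)=30.67\ldots$.
\end{remark}

The last theorem is nonasymptotic and applies to an arbitrary mean. It measures a probability $p$ by $R(p)=\{2\log(1/p)\}^{1/2}$, so a larger value means a rarer event.

\begin{theorem}\label{th4}
Let the errors be Gaussian, and consider any local rule of radius $h$ and size at most $e^{-A}$. Let $1\le w\le h$, $m=\lceil h/w\rceil+1$ and $\{2\log(16m)\}^{1/2}\le u\le\sqrt{2A}$. Let $X\subset[mw,n-mw]$ be an interval of $Mw$ sites, with $M$ an integer. Then, for every $\mu\in\mathbb R^n$,
\[
R\bigl(\bP_\mu\{\text{no site of $X$ is flagged}\}\bigr)\le
R\Bigl(\bP_\mu\Bigl\{\max_{x\in X}Q(x)\le\sqrt{2A}-u\Bigr\}\Bigr)+\tfrac12\sqrt w\,\mathrm{TV}+\sqrt{8M}\,e^{-u^2/4},
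\]
where $\mathrm{TV}$ is the total variation of $\mu$ within distance $mw$ of $X$.
\end{theorem}

\begin{remark}
Let $m\to\infty$ with $m=o(A)$, take $u^2=4\log(16m)$, and let $X$ have $O(h)$ sites. The rule based on $Q$ then has radius $(1+o(1))h$ and, by (\ref{null}) below, size at most $e^{-(1-o(1))A}$. For any pattern of boundedly many jumps of order $\delta$, the two error terms add up to $o(\delta\sqrt h)+o(1)$. So $Q$ need not be adjusted to the shape of the signal. For example, it handles an aberration that fills only a fixed fraction of the window.
\end{remark}

\section{Numerical results}\label{sec4}

Table~\ref{tab} evaluates the formulas of Proposition~\ref{prop}. The fourth column is the value of $\delta^2h/A$ needed if one relies on the equal-weight window centered at the change-point. It is close to the optimum in the rows with $B\le A$, which is the range relevant to sure coverage. As $B/A$ grows, it increases linearly, whereas the optimum increases like $(B/A)^{2/3}$.

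\begin{table}[h]
\centering
\caption{The Gaussian boundary, the single-window requirement and the lower bound in (\ref{sandwich})}\label{tab}
\begin{tabular}{ccccc}
\hline
$b$ & $B/A$ & $\Psi/A$ & $4(1+\sqrt{B/A})^2$ & $12(B/A)^{2/3}$\\
\hline
0.25 & 0.076 & 6.48 & 6.52 & 2.16\\
0.5 & 0.367 & 10.12 & 10.32 & 6.16\\
0.7581 & 1 & 15.34 & 16.00 & 12.00\\
1 & 2 & 21.75 & 23.31 & 19.05\\
1.5 & 5.773 & 40.36 & 46.32 & 38.62\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec5}

The amount of local information that is needed depends on the task. If the thresholded diagnostic must itself be free of false positives, the Gaussian radius is of order $\delta^{-2}\log(n/h)$. The equal-weight SaRa is then suboptimal, but only by about four percent at $\beta=1$. If the diagnostic only has to produce candidates, a radius of smaller order suffices, and Theorem~\ref{th1} identifies it.

The results have several limits. They are first-order asymptotics, and convergence in (\ref{hstar}) may be slow. Theorems~\ref{th1}(a) and~\ref{th2}(a) concern the full flagged set; we do not claim that they survive thinning to local maximizers, except in the setting of Theorem~\ref{th3}. The lower bounds require control of false flags at all levels between the two sides of a jump, so they do not apply when the mean is known to take finitely many specified values. Finally, the ranking step compares diagnostics from different windows. The sharp constant when that step must also fit inside the radius $h$ remains open.

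\appendix
\section{Technical proofs}

The letter $C$ denotes constants that may change from line to line and do not depend on $J$. Inequalities are asserted for all sufficiently late terms of the sequences involved.

\subsection{Preliminaries}

\begin{lemma}\label{lem1}
(i) The score $\psi'(\eps_1)$ is sub-Gaussian with mean zero, and $\bE\psi''(\eps_1)=I$.

(ii) Let $M_r(u)=\log\int f(y-u)^rf(y)^{1-r}dy$. For $r>1$ and an event $E$ determined by finitely many observations,
\begin{equation}\label{holder}
r\log\bP_\nu(E)\le(r-1)\log\bP_\mu(E)+\sum_iM_r(\nu_i-\mu_i),
\end{equation}
where the sum is over those observations. For fixed $r$, we have $M_r(u)=r(r-1)Iu^2/2+O(|u|^3)$ as $u\to0$. For fixed $\delta$, we have $M_{1+t}(u)\le tK(u)+Ct^2$ when $|u|\le\delta$ and $0<t\le1$.

(iii) For Gaussian errors, $R(\bP_\mu(E))\le R(\bP_\nu(E))+\|\mu-\nu\|$.
\end{lemma}

\begin{proof}
Put $l_u=\psi(\eps_1)-\psi(\eps_1-u)$, so that $\bE e^{l_u}=1$. Since $|l_u-u\psi'(\eps_1)|\le Cu^2$, we get $\bE e^{u\psi'(\eps_1)}\le e^{Cu^2}$ for all $u$. This justifies the expansions below. Expanding $\bE e^{l_u}=1$ to second order in $u$ gives the rest of (i).

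Inequality (\ref{holder}) is H\"older's inequality for the product of $1_E$ and $d\bP_\nu/d\bP_\mu$. Next,
\[
e^{M_r(u)}=1+\bE\{e^{rl_u}-1-r(e^{l_u}-1)\}=1+\tfrac12r(r-1)Iu^2+O(|u|^3).
\]
Moreover, $M_{1+t}(u)$ is the logarithmic moment generating function at $t$ of $\psi(\eps_1+u)-\psi(\eps_1)$. This variable has mean $K(u)$ and is sub-Gaussian uniformly in $|u|\le\delta$. This proves (ii).

For Gaussian errors $M_r(u)=r(r-1)u^2/2$, and (\ref{holder}) becomes
\[
R(\bP_\mu(E))^2\le\frac r{r-1}R(\bP_\nu(E))^2+r\|\mu-\nu\|^2.
\]
Minimizing over $r$ gives (iii).
\end{proof}

\begin{lemma}\label{lem2}
Let finitely many events $E_i$ be determined by intervals of a sequence of independent variables. Suppose that each interval meets at most $D\ge1$ others and that $\bP(E_i)\le1/(4D)$. Then no $E_i$ occurs with probability at least $\exp\{-4\sum_i\bP(E_i)\}$.
\end{lemma}

\begin{proof}
The local lemma \citep[Lemma 5.1.1]{AS} gives the lower bound $\prod_i(1-y_i)$ if $0\le y_i<1$ and $\bP(E_i)\le y_i\prod_{j\sim i}(1-y_j)$, where $j\sim i$ means that the two intervals meet. Take $y_i=2\bP(E_i)$, for which the last product is at least $1/2$. Then use $1-y\ge e^{-2y}$ for $0\le y\le1/2$.
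\end{proof}

We can work with one change-point $\tau$ at a time. Let $c_-$ and $c_+$ be its left and right levels, let $\Delta=c_+-c_-$, and let $E_\tau$ be the event that no site in $[\tau-H,\tau+H]$ is flagged. This event depends only on the data in $(\tau-H-h,\tau+H+h]$. By separation, its probability may be computed as if $\mu$ were a single infinite step. Also, the events $E_{\tau_j}$ with odd $j$ are independent. Therefore:
\begin{itemize}
\item a rule screens surely if $\bP_\mu(E_\tau)=o(1/J)$ uniformly over steps with $|\Delta|\ge\delta$;
\item a rule fails if, for some fixed $\theta<1$, $\bP_\mu(E_\tau)\ge J^{-\theta}$ for all steps with $|\Delta|=\delta$.
\end{itemize}

\subsection{Proof of Theorem \ref{th1}(a)}

Let $h=\lceil(1+\gamma)h_*\rceil$ and
\[
s^2=(1+\eta)\frac{\log B}{Ih_0^3},
\]
where the small constant $\eta$ is chosen at the end. Then $s$ is of order $1/B$, $w=B^{2/3+o(1)}$, and $sw$ is of order $(\log h/h)^{1/2}$.

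\emph{Step 1: the estimator on a constant window.} By equivariance take the level to be zero. Put $Z(x)=I^{-1}\sum_ik_i\psi'(\eps_{x+i})$, and let $0<t\le1$. Hoeffding's inequality and Lemma~\ref{lem1}(i) show that, outside an event of probability $6e^{-ht^2/C}$, the three quantities
\[
T_0(x),\qquad Z(x),\qquad \sum_ik_i\psi''(\eps_{x+i})-I
\]
are at most $t$ in absolute value. For the median we use that $f$ is continuous and positive. A Taylor expansion of $\psi'$ then gives
\begin{equation}\label{onestep}
|T(x)-Z(x)|\le Ct^2,\qquad |T(x)|\le Ct .
\end{equation}
In particular, $\bP_c\{|T(x)-c|>\eta\}\le e^{-c_1h}$ for some $c_1=c_1(\eta)>0$. We take $H=\lceil8B/c_1\rceil$.

\emph{Step 2: retention.} By (\ref{onestep}), with probability $1-O(h^{-2})$ the difference $T(x+w)-T(x)$ equals $Z(x+w)-Z(x)$ up to an error $O(\log h/h)=o(sw)$. Since $\int(k')^2=3/2$, the variance of the latter difference is
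\[
I^{-1}\sum_i(k_i-k_{i-w})^2\le\frac{3w^2}{2Ih_0^3}=:\sigma_0^2 .
\]
Its coefficients are $O(1/h)$, and $sw/(\sigma_0^2h)\to0$. Since $\log\bE e^{t\psi'(\eps_1)}\sim It^2/2$ as $t\to0$, Chernoff's bound with parameter $sw/\sigma_0^2$ shows that (\ref{slope}) is violated with probability at most
\[
2\exp\{-(1-o(1))s^2w^2/(2\sigma_0^2)\}+O(h^{-2})\le B^{-(1+\eta)/3+o(1)}.
\]

For (\ref{fit}), put $\hat K(u)=w^{-1}\sum_{x<i\le x+w}\{\psi(\eps_i+u)-\psi(\eps_i)\}$. The left side of (\ref{fit}) is $w\{\hat K(u-T(x))-\hat K(-T(x))\}$. Both $\hat K$ and $K$ have bounded second derivatives. Sub-Gaussian bounds at finitely many points therefore make $\sup_{|u|\le\delta+1}|\hat K(u)-K(u)|$ smaller than any fixed number, outside an event exponentially small in $h$. The same holds for $|T(x)|$. As $K$ is continuous and bounded away from zero on $\eta\le|u|\le\delta$, condition (\ref{fit}) is violated with probability exponentially small in $h$.

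There are $O(H/w)=B^{1/3+o(1)}$ multiples of $w$ within distance $H$ of a point. Hence the retention is at most $B^{-\eta/3+o(1)}\to0$.

\emph{Step 3: a miss forces a large likelihood ratio.} Consider a step with $|\Delta|\ge\delta$. Call the multiples of $w$ in $[\tau-H,\tau+H]$ grid sites. On each side of $\tau$ there are at least $H/(4h)$ grid sites whose windows are disjoint and lie entirely on that side. By Step 1, outside an event of probability $2e^{-c_1H/4}\le2J^{-2}$, we have $|T(x)-c_-|\le\eta$ at one such site on the left and $|T(x)-c_+|\le\eta$ at one on the right. Suppose that this holds and that $E_\tau$ occurs.

Let $x_0$ be the grid site with $x_0\le\tau<x_0+w$. Put $u(x)=T(x)-c_-$ for $x<x_0$ and $u(x)=T(x)-c_+$ for $x>x_0$. Define
\[
\Lambda(x)=\max_{|u|\le\delta}\sum_{x<i\le x+w}\{\psi(\eps_i)-\psi(\eps_i-u)\}\ge0,\qquad K_\eta(u)=K(u)1\{\eta\le|u|\le\delta\}.
\]
Taking $u=u(x)$ in (\ref{fit}) gives $\Lambda(x)\ge(1-\eta)wK_\eta(u(x))$ for every grid site $x\ne x_0$.

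Let $G_\pm$ be the interval between $0$ and $T(x_0)-c_\pm$, intersected with $[-\delta,\delta]$. The two numbers $T(x_0)-c_\pm$ differ by at least $\delta$. Hence $G_-\cup G_+$ contains an interval of length $\delta$ containing zero, and $\int_{G_-}K+\int_{G_+}K\ge\Gamma$.

By (\ref{slope}), the values $u(x_0+w),u(x_0+2w),\ldots$ start within $sw$ of $T(x_0)-c_+$ and move in steps of at most $sw\to0$. They reach $[-\eta,\eta]$. So the intervals between consecutive values cover $G_+$, apart from a set of length $\eta+sw$. Discard also the points within $sw$ of $\pm\eta$ and $\pm\delta$. At a remaining point of the interval that starts at $u(x)$, we have $K\le(1+o(1))K_\eta(u(x))$. The same holds on the left. Hence
\[
sw\sum_{x\ne x_0}K_\eta(u(x))\ge\Gamma-C\eta-o(1),
\]
with $C$ independent of $\eta$. Also $1/s\ge\{(1-\eta)^3(1+\gamma)^3/(1+\eta)\}^{1/2}B/\Gamma$. For small enough $\eta$ we conclude that
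\begin{equation}\label{bigLR}
\sum_{x\ne x_0}\Lambda(x)\ge(1+\gamma)B .
\end{equation}

\emph{Step 4: the probability of (\ref{bigLR}).} Take a grid in $[-\delta,\delta]$ with $O(\sqrt w)$ points, including both endpoints, and with mesh at most $w^{-1/2}$. The function maximized in $\Lambda(x)$ has second derivative $O(w)$, and its derivative vanishes at an interior maximizer. Its maximum over the grid is therefore at least $\Lambda(x)-C$. At each fixed $u$ its exponential has mean one, so $\bE e^{\Lambda(x)}\le C\sqrt w$. The variables $\Lambda(x)$ are independent, and there are $O(B/w)$ of them. By Markov's inequality, (\ref{bigLR}) has probability at most
\[
e^{-(1+\gamma)B}(C\sqrt w)^{O(B/w)}=J^{-1-\gamma+o(1)}.
\]
Thus $\bP_\mu(E_\tau)=o(1/J)$, uniformly over the step. \qed

\subsection{Proof of Theorem \ref{th1}(b)}

Consider a single step with $|\Delta|=\delta$. Regarding a rule as one of larger radius changes neither its retention nor $E_\tau$. So we may take $h=\lfloor(1-\gamma)h_*\rfloor$.

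\emph{Case 1: $H+h\le\kappa B$.} The bound on the retention gives $\bP_{c_-}(E_\tau)\ge1/2$. Apply (\ref{holder}) with $r=2$ and $\nu\equiv c_-$ to get $\log\bP_\mu(E_\tau)\ge-2\log2-C(H+h)$. This is at least $-B/2$ if $\kappa$ is a small enough constant.

\emph{Case 2: $H+h>\kappa B$.} Now $H/h\ge B^{1/3-o(1)}$. Let $\alpha$ be the size of the rule. Translate a set of $h$ consecutive sites repeatedly by a multiple of the period that lies in $[3h,4h)$. Under $\bP_c$, the translates contain flags independently and with equal probabilities. At least $H/(4h)$ of them fit into $2H+1$ sites, so $(1-\alpha)^{H/(4h)}\ge1/2$. Therefore
\begin{equation}\label{alpha}
\alpha\le3h/H\le e^{-(1-o(1))A_0},\qquad A_0=\tfrac13\log B .
\end{equation}

Choose $\eta>0$ small and $\theta<1$ close to one, so that
\[
\zeta^2:=(1+\eta/2)^3(1-\gamma)^3/\theta^2<1,\qquad \zeta>0.
\]
Put $s=\Gamma/(\theta B)$, and let $u_0$ attain the minimum in the definition of $\Gamma$. For an upward jump define the ramp
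\[
\nu_i=c_-+\min\bigl[\delta,\max\{0,u_0+s(i-\tau)\}\bigr].
\]
For a downward jump, replace $c_-$ by $c_+$ and $s$ by $-s$ in this formula. The difference $\nu-\mu$ is bounded by $\delta$ and has $O(B)$ nonzero entries. A Riemann sum gives
\begin{equation}\label{cost}
\sum_iK(\nu_i-\mu_i)=\Gamma/s+O(1)=\theta B+O(1).
\end{equation}

Divide $[\tau-H,\tau+H]$ into batches of $\lfloor\eta h\rfloor$ consecutive sites, the last possibly shorter. The flags in one batch depend on an interval of at most $(2+\eta)h$ observations. Let $c$ be the value of the ramp at the midpoint of this interval. On the interval, $\max_i|\nu_i-c|=O(sh)\to0$ and
\[
\frac I2\sum_i(\nu_i-c)^2\le\frac{Is^2(2+\eta)^3h^3}{24}\le\zeta^2A_0 .
\]
Use (\ref{holder}) with $r=1/\zeta$ to compare $\bP_\nu$ with $\bP_c$. By (\ref{alpha}),
\[
\log\bP_\nu\{\text{the batch contains a flag}\}\le-(1-\zeta)A_0+\zeta(1-\zeta)A_0+o(A_0)\to-\infty .
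\]

The ramp is nonconstant on the data of only $O(B/h)$ batches. Each of the other $O(H/h)$ batches contains a flag with probability at most $\alpha\le3h/H$. Thus the flag probabilities of the batches under $\bP_\nu$ tend to zero uniformly, and their sum is $o(B)$. Each batch shares data with boundedly many others. Lemma~\ref{lem2} gives $\log\bP_\nu(E_\tau)\ge-o(B)$.

Finally, apply (\ref{holder}) with $r=1+t$ and use (\ref{cost}):
\[
\log\bP_\mu(E_\tau)\ge\frac{1+t}t\log\bP_\nu(E_\tau)-\theta B-CtB-O(1).
\]
For a small fixed $t$, the right side is at least $-(1+\theta)B/2$. So the rule fails in both cases. \qed

\subsection{Proof of Proposition \ref{prop}}

Write $\clip$ for truncation to $[-1,1]$. The functional $V_x^{1/2}$ is a seminorm, and $V_x(g)=\frac14\iint\{g(t)-g(t')\}^2dt\,dt'$, with both integrals over $(x-1,x+1)$. Hence clipping does not increase $V_x$. The identity function has $V_x=2/3$.

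(a) Put $\ell=\{2/(3v)\}^{1/2}$. The ramp $\clip(t/\ell)$ is feasible, so $\mathcal E(v)\le2\ell/3$.

Conversely, let $g$ be feasible and let $G=k*g$, with $k$ as in Section~\ref{sec2.3}. Since $\int k'=0$, the Cauchy--Schwarz inequality gives $|G'|\le(3v/2)^{1/2}=1/\ell$. Therefore
\[
\{1-G(t)\}^2+\{1+G(-t)\}^2\ge2(1-t/\ell)_+^2\qquad(t>0).
\]
Convolution with $k$ is a contraction of $L^2$, and $k*\sgn=\sgn$ outside $(-1,1)$. Integrating over $t\ge1$ gives $\mathcal E(v)\ge\frac23\ell(1-1/\ell)_+^3$.

For $v=8A/S$ we have $S=12A\ell^2$. The inequality $\mathcal E(v)\le8B/S$ thus holds if $\ell^3\le B/A$, and it implies $(\ell-1)_+^3\le B/A$. This is (\ref{sandwich}).

(b) Put $a=b/2$ and $q=e^{-b}$. Let $g_b$ be the odd function with
\[
g_b(t)=\begin{cases}q,&0<t\le1-a,\\ e^{t-1-a},&1-a\le t\le1+a,\\ 1,&t\ge1+a.\end{cases}
\]
Direct integration gives $V_0(g_b)=v_b$ and $\|g_b-\sgn\|^2=e_b$.

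\emph{Feasibility.} Let $\bar g(x)$ be the mean of $g_b$ on $(x-1,x+1)$, and abbreviate $V_x=V_x(g_b)$. Then $V_x$ is even in $x$, and almost everywhere
\[
\frac{d}{dx}V_x=\{g_b(x+1)-g_b(x-1)\}\phi(x),\qquad \phi(x)=g_b(x+1)+g_b(x-1)-2\bar g(x).
\]
There are four ranges.
\begin{itemize}
\item For $|x|\le a$ we have $g_b(x\pm1)=\pm e^{\pm x-a}$ and $\bar g(x)=e^{-a}\sinh x$. So $\phi=0$ and $V_x=v_b$.
\item On $(a,1)$ we have $\phi(x)=-(1+q)(x-a)$. So $V_x$ decreases strictly to $V_1=v_b-d_0^2/2$, where $d_0=(1+q)(1-a)$.
\item On $(1,2-a)$ we have $\phi(1+)=2q-d_0$ and $\phi'=-(1-q)$. So $dV_x/dx=-\phi\phi'$, and $V_x\le V_1+(2q-d_0)^2/2$. This is at most $v_b$, because $q\le d_0$. Indeed, $aq\le1/(2e)<1/4\le1-a$.
\item On $(2-a,2+a)$, put $y=2+a-x\in(0,3/2)$. Then $\phi(x)=y-2(1-e^{-y})$, which is convex in $y$, zero at $0$ and negative at $3/2$. So $V_x$ decreases, and it is zero for $x\ge2+a$.
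\end{itemize}
Hence $\sup_xV_x=v_b$.

\emph{Optimality.} Let $\lambda(x)=e^a\cosh a/\cosh^2x$. We claim that, for $t\ne0$,
\begin{equation}\label{dual}
\sgn(t)-g_b(t)=\int_{-a}^a\{g_b(t)-\bar g(x)\}1\{|t-x|<1\}\lambda(x)\,dx .
\end{equation}
By symmetry take $t>0$. For $t<1-a$, the right side is $q\int_{-a}^a\lambda=q(e^{2a}-1)=1-q$. For $t=1+y$ with $|y|\le a$, it is
\[
\cosh a\,\Bigl[e^y\tanh x+\frac1{\cosh x}\Bigr]_{x=y}^{x=a}=e^y\sinh a+1-e^y\cosh a=1-e^{y-a}.
\]
For $t>1+a$ both sides vanish. This proves (\ref{dual}).

Now suppose only that $V_x(g)\le v_b$ for $|x|\le a$. By (\ref{dual}) and the Cauchy--Schwarz inequality,
\[
\langle\sgn-g_b,\,g-g_b\rangle\le\int_{-a}^a\bigl[\{v_bV_x(g)\}^{1/2}-v_b\bigr]\lambda(x)\,dx\le0 .
\]
Expanding the square, we obtain
\begin{equation}\label{central}
\max_{|x|\le a}V_x(g)\le v_b\quad\Longrightarrow\quad\|g-\sgn\|^2\ge e_b .
\end{equation}
Hence $\mathcal E(v_b)=e_b$. If $B/A=e_b/v_b$, the inequality defining $\Psi$ is an equality at $S=8A/v_b$ and is false for larger $S$. Finally, $e_b/v_b$ is continuous, tends to zero as $b\to0$, and exceeds $5$ at $b=3/2$. \qed

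\subsection{Proof of Theorem \ref{th2}}

We first show that distant windows can be ignored.

\begin{lemma}\label{lem3}
Let $v,\eta>0$ and $t_0=2/(\eta\sqrt v)$. Suppose that $V_x(g)\le v$ for $|x|\le1+t_0$. Then there is a function $\tilde g$ with $\sup_xV_x(\tilde g)\le(1+\eta)^2v$ and $|\tilde g-\sgn|\le|g-\sgn|$, which equals $\sgn$ outside $(-t_0,t_0)$.
\end{lemma}

\begin{proof}
Take $\tilde g(t)=\clip\{\clip g(t)+\eta\sqrt v\,t\}$. The last two properties are immediate. For $|x|\le1+t_0$, the seminorm property gives $V_x(\tilde g)^{1/2}\le(1+\eta)\sqrt v$. For all other $x$, $V_x(\tilde g)=0$.
\end{proof}

(a) \emph{Size.} Let the mean be constant, and let $x$ range over $2mw$ consecutive sites. The starting points of the blocks in (\ref{Q}) fall into $4m$ runs of $w$ consecutive integers. For each $x$, at most one falls into each run. By Doob's inequality, the maximum over $y$ in one run of $w^{-1}(\sum_{y<i\le y+w}\eps_i)^2$ has expectation at most $32$. Hence $\bE\max_xQ(x)^2\le128m$. Since $\max_xQ(x)$ is a $1$-Lipschitz function of the errors, Gaussian concentration gives
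\begin{equation}\label{null}
\bP_c\Bigl\{\max_xQ(x)>12\sqrt m+t\Bigr\}\le e^{-t^2/2}\qquad(t\ge0).
\end{equation}
As $mw\le h\le2mw$, the rule with threshold $\rho=\sqrt{2A}+12\sqrt m$ is a rule of radius $h$ and has size at most $\alpha$.

\emph{Misses.} Consider a step with $|\Delta|\ge\delta$. Let $\mathcal C$ be the set of data vectors $y$ for which $Q\le\rho$ at all sites $\tau+jw$ with $|j|w\le H$. This set is closed and convex. If $d$ is its distance from $\mu$, a separating hyperplane gives
\begin{equation}\label{convex}
\bP_\mu(E_\tau)\le\bP_\mu(Y\in\mathcal C)\le e^{-d^2/2}.
\end{equation}

Let $y\in\mathcal C$, and let $\bar y$ be its average on each block $(\tau+jw,\tau+(j+1)w]$ used by those sites. Put $h'=(m-1)w\sim h$, $S'=\Delta^2h'$ and $c=(c_-+c_+)/2$. Define $g(t)=2(\bar y_{\lceil\tau+th'\rceil}-c)/\Delta$ on the range of these blocks, and $g=\sgn$ elsewhere. The step $\mu$ is constant on each block. Moreover, every interval of radius $h'$ centered within $H-w$ of $\tau$ lies in the window of one of the sites. Therefore
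\[
\|y-\mu\|^2\ge\tfrac14S'\|g-\sgn\|^2,\qquad V_x(g)\le4\rho^2/S'\quad\text{for }|x|\le(H-w)/h'.
\]

Write $\Psi=\Psi(A,B)$ and $S_0=(1+\gamma/2)\Psi$. Choose $\eta>0$ with $(1+\eta)^2(1+\gamma/2)<1+\gamma$, and put $v=8A/\{(1+\eta)^2S_0\}$. Since $\rho^2\sim2A$, we have $4\rho^2/S'\le v$ and $S'\ge(1+\eta)S_0$.

Under the first condition on $H$, (\ref{sandwich}) shows that $(H-w)/h'\ge1+2/(\eta\sqrt v)$. Lemma~\ref{lem3} then gives
\[
\|g-\sgn\|^2\ge\mathcal E(8A/S_0)>8B/S_0.
\]
Under the second condition, choose $b$ with $e_b/v_b=B/A$. Then $v\le v_b$ and $(H-w)/h'\ge1$, so (\ref{central}) gives $\|g-\sgn\|^2\ge e_b=8B/\Psi$. In both cases $d^2\ge2(1+\eta)B$. By (\ref{convex}), $\bP_\mu(E_\tau)\le J^{-1-\eta}$.

(b) Put $S_1=(1-\gamma/2)\Psi$, and choose $\eta\in(0,1)$ so that
\[
\theta^2:=(1+\eta)^3(1-\gamma)/(1-\gamma/2)<1,\qquad\theta>0 .
\]
Since $\mathcal E(8A/S_1)\le8B/S_1$, Lemma~\ref{lem3} provides a function $g$ with
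\[
\sup_xV_x(g)\le8(1+\eta)^2A/S_1,\qquad\|g-\sgn\|^2\le8(1+\eta)^2B/S_1 .
\]
By (\ref{sandwich}), it equals $\sgn$ outside an interval around zero of length $O(1+(B/A)^{1/3})=O(B)$. For a step with $|\Delta|=\delta$, define
\begin{equation}\label{discretize}
\nu_i=\frac{c_-+c_+}2+\frac\Delta2\int_{i-1}^ig\Bigl(\frac{t-\tau}{h''}\Bigr)dt,
\end{equation}
with $h''=(1+\eta)h$. By Jensen's inequality, $\|\nu-\mu\|\le\theta\sqrt{2B}$. Likewise, on every interval of at most $2h''$ observations, $\nu$ is within distance $\theta\sqrt{2A}$ of a constant vector.

Divide $[\tau-H,\tau+H]$ into batches of $\max(1,\lfloor\eta h\rfloor)$ sites, the last possibly shorter. Each batch uses at most $2h''$ observations and shares data with boundedly many others. By Lemma~\ref{lem1}(iii), under $\bP_\nu$ it contains a flag with probability at most $e^{-(1-\theta)^2A}\to0$. For all but $O(B)$ batches, $\nu$ is constant on the data used, and the probability is at most $\alpha$. The sum of these probabilities is thus $o(B)+O(\alpha H/h)=o(B)$. Lemma~\ref{lem2} gives $R(\bP_\nu(E_\tau))=o(\sqrt B)$. A second use of Lemma~\ref{lem1}(iii) gives $\bP_\mu(E_\tau)\ge J^{-\theta^2-o(1)}$. \qed

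\subsection{Proof of Theorem \ref{th3}}

If $A\sim\log N$, then $\Psi(A,B)\sim\Psi(1,\beta)\log N$.

(a) At a site whose distance from every change-point is at least $h$, the value of $Q$ depends only on the noise. By (\ref{null}), the probability that any such site is flagged is at most $\lceil N\rceil\alpha\to0$. Since $B\le A$, Theorem~\ref{th2}(a) applies with $H=h$. So, with probability tending to one, the flags form one nonempty group in each interval $(\tau_j-h,\tau_j+h)$, and there are no others. Sites in the same group are less than $2h$ apart, and sites in different groups are more than $2h$ apart. Exactly one site per group is returned.

(b) Suppose that the infimum stays above a positive number along a subsequence. Then, under every constant mean, no site is flagged with probability bounded away from zero. The translation argument used for (\ref{alpha}) shows that the size is at most $C/N$. Apply Theorem~\ref{th2}(b) with $H=h$ and $\alpha=C/N$ to a mean in $\Theta$ with $J$ jumps $\pm\delta$. With probability tending to one, some change-point has no flag within distance $h$. This is a contradiction.

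(c) Write $\omega^x=\omega(\cdot-x)$, and take norms on $[-2,2]$. Suppose that a function $g$ satisfies
\begin{equation}\label{lin}
\max_{|x|\le1}\langle\omega^x,g\rangle^2\le v',\qquad\|g-\sgn\|^2\le e' .
\end{equation}
We claim that (b) holds for this diagnostic with the constant $\min(8/v',8\beta/e')$.

As in (b), we may assume that the size is $O(1/N)$. Since $\sum_i\omega_i^2\to1$, the threshold is then at least $(1-o(1))\sqrt{2\log N}$. Define $\nu$ on $(\tau-2h,\tau+2h]$ by (\ref{discretize}) with $h''=h$. The cell averages of $g$ converge to $g$ in $L^2$, so
\[
\max_{|x-\tau|\le h}\Bigl|\sum_i\omega_i\nu_{x+i}\Bigr|^2\le2(1-\gamma+o(1))\log N,\qquad
\|\nu-\mu\|^2\le2(1-\gamma+o(1))B .
\]
Summation by parts and Doob's inequality show that $\max_{|x-\tau|\le h}|\sum_i\omega_i\eps_{x+i}|$ is bounded in probability. With $H=h$ we therefore have $\bP_\nu(E_\tau)\to1$. Lemma~\ref{lem1}(iii) gives $\bP_\mu(E_\tau)\ge J^{-1+\gamma-o(1)}$, which proves the claim.

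Now choose $b$ with $e_b/v_b=\beta$, so that $\Psi(1,\beta)=8/v_b=8\beta/e_b$. It suffices to satisfy (\ref{lin}) with $v'<v_b$ and $e'<e_b$. For $|x|\le1$ we have $\langle\omega^x,g_b\rangle^2\le V_x(g_b)\le v_b$. Equality throughout requires $|x|\le a$, with $\omega^x$ proportional to $g_b-\bar g(x)$ on $(x-1,x+1)$. As $g_b$ has a single jump, this can happen for at most one value $x_0$. If there is none, take $x_0=0$.

Let $\varphi$ equal $\sgn-g_b$ outside $(x_0-1,x_0+1)$ and zero inside. It is nonzero, because the support of $\sgn-g_b$ has length $2+2a$. Fix $\zeta>0$ with $\zeta\langle\sgn-g_b,g_b\rangle<\|\varphi\|^2$, and put $g=(1-\zeta t)g_b+t\varphi$. For small $t>0$,
\[
\|g-\sgn\|^2=e_b-2t\{\|\varphi\|^2-\zeta\langle\sgn-g_b,g_b\rangle\}+O(t^2)<e_b .
\]
In a neighborhood of $x_0$ we have $|\langle\omega^x,\varphi\rangle|\le\zeta\sqrt{v_b}/2$ by continuity, and hence $|\langle\omega^x,g\rangle|\le(1-\zeta t/2)\sqrt{v_b}$. On the rest of $[-1,1]$, $|\langle\omega^x,g_b\rangle|$ is bounded away from $\sqrt{v_b}$, and so is $|\langle\omega^x,g\rangle|$ for small $t$. This proves the first assertion.

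For equal weights, $\omega=\sgn/\sqrt2$ on $[-1,1]$. Let $q=1/(1+\sqrt\beta)\ge1/2$, and take $g=q\,\sgn$ on $[-1,1]$ and $g=\sgn$ elsewhere. As $|x|$ goes from $0$ to $1$, $\langle\omega^x,g\rangle$ decreases linearly from $\sqrt2q$ to $(1-q)/\sqrt2$. So (\ref{lin}) holds with $v'=2q^2$ and $e'=2\beta q^2$, which gives the constant $4(1+\sqrt\beta)^2$.

Conversely, use (\ref{Q}) with $m=1$ and $w=h$, and the threshold $\rho=\{2\log(N\log N)\}^{1/2}+12$. If $\delta^2h\ge4(1+\gamma)(1+\sqrt\beta)^2\log N$, the site $\tau$ is unflagged with probability at most $\exp\{-(\delta\sqrt{h/2}-\rho)^2/2\}=o(1/J)$. The rest of the proof of (a) is unchanged. \qed

\subsection{Proof of Theorem \ref{th4}}

Divide $X$ into $M$ batches of $w$ sites, with right endpoints $x_1,\ldots,x_M$. The data used by batch $j$ lie in $(x_j-mw,x_j+mw]$. Restrict all vectors to the union of these intervals, and let a bar denote averaging over its blocks of length $w$. Let $\mathcal C$ be the closed convex set on which $Q(x_j)\le\sqrt{2A}-u$ for all $j$. Let $y$ be the projection of $\mu$ on $\mathcal C$, and put $d=\|y-\mu\|$. As in (\ref{convex}), the first term on the right side of the theorem is at least $d$.

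Put $\nu=\bar y$. Then
\[
\|\mu-\nu\|\le\|\bar\mu-\bar y\|+\|\mu-\bar\mu\|\le d+\tfrac12\sqrt w\,\mathrm{TV}.
\]
On each interval $(x_j-mw,x_j+mw]$, the vector $\nu$ is within distance $\sqrt{2A}-u$ of a constant. By Lemma~\ref{lem1}(iii), under $\bP_\nu$ each batch contains a flag with probability at most $e^{-u^2/2}\le1/(16m)$. Each batch shares data with at most $4m$ others. Lemma~\ref{lem2} gives
\[
R\bigl(\bP_\nu\{\text{no site of $X$ is flagged}\}\bigr)\le\sqrt{8M}\,e^{-u^2/4}.
\]
One more use of Lemma~\ref{lem1}(iii) completes the proof. \qed

\end{document}
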